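\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\intercal}
\newcommand{\barf}{\overline{f}}
\newcommand{\uH}{\underline{H}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\tiltheta}{\tilde\theta}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof that Relative Q-learning\\ has Uniformly Bounded Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic covariance of Q-learning grows with $1/(1-\gamma)$, where $\gamma$ is the discount factor. Devraj and Meyn showed that relative Q-learning replaces this factor by $1/(1-\gamma\rho^*)$, with $\rho^*<1$ determined by the optimal transition matrix. Their proof uses the ODE method, the Borkar--Meyn stability theorem, and a central limit theorem for nonlinear stochastic approximation. We give a short proof that needs none of these. After a running mean is subtracted from the iterates, one elementary lemma about deterministic sequences is applied twice: to a sample path, and to the second moment matrix. The only probabilistic estimate imported is the Azuma--Hoeffding inequality. The argument treats the random step-sizes of the asynchronous algorithm directly, includes the critical case $\gamma\rho^*=\frac12$, and corrects a normalization in the original statement.
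\end{abstract}

\section{Introduction}

Tabular Q-learning and its variants are instances of the stochastic approximation (SA) recursion
\begin{equation}
\theta_n=\theta_{n-1}+\alpha_n f(\theta_{n-1},\Phi_n),\qquad n\ge1,
\label{e:SA}
\end{equation}
driven by a Markov chain $\{\Phi_n\}$ and step-sizes $\{\alpha_n\}$. The target is a root $\theta^*\in\R^d$ of $\barf$, the steady-state mean of $f$. Writing $\tiltheta_n=\theta_n-\theta^*$, we measure accuracy by the \emph{asymptotic covariance}
\begin{equation}
\Sigma_\theta=\lim_{n\to\infty}n\,\E[\tiltheta_n\tiltheta_n^\tp],
\label{e:Sigma}
\end{equation}
which is called \emph{infinite} if $n\E|\tiltheta_n|^2\to\infty$. Here $|\cdot|$ is the Euclidean norm or the associated operator norm.

For Watkins' algorithm \cite{WD}, $\Sigma_\theta$ is typically of order $(1-\gamma)^{-2}$ even with the best scalar gain. Devraj and Meyn \cite{DM} removed this dependence by subtracting a baseline from the temporal difference, a device used earlier for average cost \cite{ABB}. Their main theorem \cite[Thm.~4.6]{DM} says when the resulting \emph{relative Q-learning} algorithm has infinite asymptotic covariance, and identifies $\Sigma_\theta$ for the gain $1/(1-\gamma\rho^*)$. An extension to TD-learning with function approximation appears in \cite{SKM}.

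The eigenvalue calculation in that theorem is brief. The work lies in passing from eigenvalues to \eqref{e:Sigma}. In \cite{DM} an ODE is shown to be globally stable, and the Borkar--Meyn theorem \cite{BM} then gives convergence. The Central Limit Theorem (CLT), together with convergence of moments, is taken from \cite{Bor}. A separate argument, with another ODE approximation, handles infinite covariance. These rate results are stated for the deterministic step-size $g/n$, whereas the algorithm uses visit counts. Since the conclusion concerns only second moments, it is natural to ask:
\begin{center}
\emph{Can the limit \eqref{e:Sigma} be read directly from the recursion?}
\end{center}
We show that it can.

\subsection{Stochastic Approximation \& Running Means}

The running mean $\hat w_n=\frac1n\sum_{k=1}^n w_k$ of any sequence satisfies
\begin{equation}
\frac{w_n}{n}=\hat w_n-\hat w_{n-1}+\frac{\hat w_{n-1}}{n}.
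\label{e:mean}
\end{equation}
If $w_n/n$ enters a recursion as a disturbance, then subtracting $\hat w_n$ from the iterate replaces $w_n$ by its running mean, which is small. We use this to remove the Markovian sampling, the additive noise, and any periodicity in the noise covariance.

The ingredients have a history. The link between convergence of SA and averages of the noise is due to Wang, Chong and Kulkarni \cite{WCK}, among others, and Lemma~\ref{t:det} is a quantitative statement of that kind. Correcting the iterate to cancel correlated noise is the idea of the perturbed state method \cite{KY}. Moment recursions go back to Chung \cite{Chung}, and are used for linear SA in \cite{CDBM} and for the divergence argument in \cite{DM}. Chen and Nanda \cite{CN} handle visit-count step-sizes by combining a sure growth bound with concentration of empirical frequencies, as we do. Wang \cite{Wang} uses the rarity of wrong greedy actions to linearize synchronous Q-learning. Our contribution is an arrangement of these ideas in which stability, convergence and the exact covariance all come from one lemma.

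The closest general theorem on the limit \eqref{e:Sigma} is \cite[Thm.~4]{BCDKM}, proved through a functional CLT and fourth moment bounds. It assumes deterministic step-sizes, a smooth $\barf$, and, for step-size $1/n$, a global exponential rate above $\frac12$. It therefore does not cover the present algorithm. Below, any positive global rate suffices.

\subsection{Mean Square Error for SA}

Events $E_n$ hold \emph{with overwhelming probability} (w.o.p.) if $\Prob(E_n^c)=O(n^{-p})$ for every $p$. A map $F$ of a finite-dimensional real vector space into itself is \emph{dissipative} if it is Lipschitz and, for some norm $\|\cdot\|$ and some $a,t_0>0$,
\begin{equation}
\|v+tF(v)\|\le(1-2at)\|v\|\qquad\text{for all $v$ and }0\le t\le t_0.
\label{e:diss}
\end{equation}
We impose the following on \eqref{e:SA}, with $\theta_0$ deterministic.
\begin{itemize}
\item[\textbf{(A1)}] The chain $\{\Phi_n\}$ is finite and irreducible, with invariant pmf $\pi$, and is adapted to a filtration $\{\clF_n\}$. Each $f(\cdot,\zeta)$ is Lipschitz, and is affine near $\theta^*$. The noise $\Delta_n=f(\theta^*,\Phi_n)$ satisfies $\E[\Delta_n\mid\clF_{n-1}]=0$.
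\item[\textbf{(A2)}] The step-size $\alpha_n\ge0$ is $\clF_{n-1}$-measurable, and $\sum_{k\le n}\alpha_k\le C(1+\log n)$ for a constant $C$. There is $g>0$ such that, for each $\eta>0$, $|n\alpha_n-g|\le\eta$ w.o.p.
\item[\textbf{(A3)}] With $\barf=\sum_\zeta\pi(\zeta)f(\cdot,\zeta)$, the map $v\mapsto\barf(\theta^*+v)$ is dissipative. In particular $\barf(\theta^*)=0$.
\end{itemize}
Let $A=\partial\barf(\theta^*)$ and $\Gamma=\sum_\zeta\pi(\zeta)f(\theta^*,\zeta)f(\theta^*,\zeta)^\tp$. The next result is proved in Appendix~\ref{s:proof}.

\begin{proposition}
\label{t:SA}
Under (A1)--(A3), $\theta_n\to\theta^*$ a.s. Moreover,
\begin{itemize}
\item[(i)] If every eigenvalue of $gA$ has real part less than $-\frac12$, then the limit \eqref{e:Sigma} exists and is the unique solution of
\begin{equation}
(gA+\tfrac12I)\Sigma_\theta+\Sigma_\theta(gA+\tfrac12I)^\tp+g^2\Gamma=0.
\label{e:Lyap}
\end{equation}
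\item[(ii)] If $\nu^\dagger gA=\lambda\nu^\dagger$ with $\Real\lambda\ge-\frac12$ and $\nu^\dagger\Gamma\nu>0$, then $n\E|\tiltheta_n|^2\to\infty$.
\end{itemize}
\end{proposition}

\noindent\textbf{Organization:} The model is described in Section~\ref{s:MDP}. Section~\ref{s:rel} states the main theorem and derives it from Prop.~\ref{t:SA}. Uniformity in $\gamma$ and the comparison with Watkins' algorithm follow in Section~\ref{s:disc}. Appendix~\ref{s:CLT}, which the main theorem does not need, recovers the CLT.

\section{Markov Decision Processes Formulation}
\label{s:MDP}

The model has finite state and action spaces, transition probabilities $P_u(x,x')$, cost $c(x,u)$, and discount factor $\gamma\in(0,1)$. Functions of the pair $i=(x,u)$ are regarded as vectors in $\R^d$, $d\ge2$. We write $\psi(i)$ for the $i$th unit vector, $\one$ for the vector of ones, and
\[
\uH(x)=\min_uH(x,u),\qquad PV(x,u)=\sum_{x'}P_u(x,x')V(x').
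\]
The optimal Q-function solves $Q^*=c+\gamma P\uQ^*$, and any choice of minimizers of $Q^*(x,\cdot)$ is an optimal policy. The data are a single trajectory $Z_n=(X_n,U_n)$, $n\ge0$. The assumptions are those of \cite{DM}:
\begin{itemize}
\item[\textbf{(Q1)}] Actions come from a randomized stationary policy under which $\{Z_n\}$ is irreducible.
\item[\textbf{(Q2)}] There is exactly one optimal policy $\phi^*$.
\item[\textbf{(Q3)}] The stochastic matrix $R=PS_{\phi^*}$, where $S_{\phi^*}H(x)=H(x,\phi^*(x))$, has a one-dimensional eigenspace for the eigenvalue $\lambda_1=1$.
\end{itemize}
Let $\varpi$ be the invariant pmf of $\{Z_n\}$, and $\Pi=\diag(\varpi)$. The powers of $R$ are bounded, so (Q3) makes $\lambda_1$ algebraically simple. The other eigenvalues $\lambda_2,\dots,\lambda_d$ lie in the closed unit disc and differ from $1$. Hence
\[
\rho^*:=\max_{j\ge2}\Real\lambda_j<1 .
\]

\section{Relative Q-learning}
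\label{s:rel}

Fix $\delta\ge0$ and a pmf $\mu$ on the state-action pairs. Direct substitution shows that
\begin{equation}
H^*:=Q^*-\frac{\delta\langle\mu,Q^*\rangle}{1-\gamma+\delta}\one
\qquad\text{solves}\qquad
H^*=c+\gamma P\uH^*-\delta\langle\mu,H^*\rangle\one .
\label{e:Hstar}
\end{equation}
As $H^*-Q^*$ is constant, (Q2) makes $\phi^*(x)$ the only minimizer of $H^*(x,\cdot)$. Therefore
\begin{equation}
\uH=S_{\phi^*}H\qquad\text{for all $H$ near $H^*$.}
\label{e:local}
\end{equation}

\subsection{Relative Q-learning Algorithm}

Let $N_n(i)$ count the occurrences of $i$ among $Z_0,\dots,Z_{n-1}$. The asynchronous algorithm with gain $g>0$ is
\begin{equation}
H^n=H^{n-1}+\frac{g}{N_n(Z_{n-1})}\,\mathcal D(H^{n-1},Z_{n-1},X_n)\,\psi(Z_{n-1}),
\label{e:alg}
\end{equation}
where $\mathcal D(H,i,x')=c(i)+\gamma\uH(x')-\delta\langle\mu,H\rangle-H(i)$. This is \eqref{e:SA} with $\theta_n=H^n$, $\theta^*=H^*$, $\Phi_n=(Z_{n-1},Z_n)$, and
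\[
\alpha_n=\frac{g\,\varpi(Z_{n-1})}{N_n(Z_{n-1})},\qquad
f(H,\Phi_n)=\frac{\mathcal D(H,Z_{n-1},X_n)}{\varpi(Z_{n-1})}\,\psi(Z_{n-1}).
\]
By \eqref{e:Hstar}, $\mathcal D(H^*,i,x')=\gamma[\uH^*(x')-P\uH^*(i)]$. For $i=(x,u)$ and $x'\sim P_u(x,\cdot)$ this has mean zero. Let $\Sigma_\Delta$ be the diagonal matrix of its variances,
\[
\Sigma_\Delta(i,i)=\gamma^2\sum_{x'}P_u(x,x')\bigl[\uH^*(x')-P\uH^*(i)\bigr]^2 .
\]
Taking steady-state means gives
\begin{equation}
\barf(H)=c+\gamma P\uH-\delta\langle\mu,H\rangle\one-H,\qquad \Gamma=\Pi^{-1}\Sigma_\Delta .
\label{e:barf}
\end{equation}

\subsection{Stability and Convergence of Relative Q-learning}

\begin{theorem}
\label{t:conv}
Under (Q1) and (Q2), the algorithm \eqref{e:alg} satisfies (A1)--(A3) for all $g>0$ and $\delta\ge0$. In particular, $H^n\to H^*$ a.s.
\end{theorem}

\begin{proof}
Take $\clF_n=\sigma(Z_0,\dots,Z_n)$. The chain $\{\Phi_n\}$ is irreducible on the possible transitions of $\{Z_n\}$. So (A1) follows from \eqref{e:local} and the zero mean just noted.

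Grouping terms by the pair visited gives
\[
\sum_{k\le n}\alpha_k=g\sum_i\varpi(i)\sum_{j=1}^{N_n(i)}\frac1j\le g(1+\log n).
\]
The rest of (A2) is the concentration of $N_n(i)/n$ around $\varpi(i)>0$ (Lemma~\ref{t:conc}).

For (A3), let $\|v\|_S=\max_i v(i)-\min_i v(i)$. We have $\barf(H^*+v)=\gamma w-\delta\langle\mu,v\rangle\one-v$, where every entry of $w=P(\underline{H^*+v}-\uH^*)$ lies between $\min v$ and $\max v$. Thus $\|w\|_S$ and $|\langle\mu,w-v\rangle|$ are both at most $\|v\|_S$. For $0\le t\le1/(1+\delta)$, the vector $v'=v+t\barf(H^*+v)$ then satisfies
\[
\|v'\|_S\le[1-t(1-\gamma)]\,\|v\|_S,\qquad
|\langle\mu,v'\rangle|\le[1-t(1-\gamma+\delta)]\,|\langle\mu,v\rangle|+t\gamma\|v\|_S .
\]
So \eqref{e:diss} holds for the norm $\|v\|=\|v\|_S+(1-\gamma)|\langle\mu,v\rangle|$, with $2a=(1-\gamma)^2$.
\end{proof}

\subsection{Convergence Rate of Relative Q-learning}

We can now state the main theorem.

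\begin{theorem}[cf.\ {\cite[Thm.~4.6]{DM}}]
\label{t:main}
Under (Q1)--(Q3), the linearization matrix of \eqref{e:alg} is
\[
A=-[I-\gamma R+\delta\one\mu^\tp].
\]
If $\delta\ge\gamma(1-\rho^*)$, its eigenvalues have real part at most $-(1-\gamma\rho^*)$, and the following hold from every initial condition.
\begin{itemize}
\item[(i)] Let $g=1$ and $\gamma\rho^*\ge\frac12$. Suppose that $\nu_2^\dagger\Sigma_\Delta\nu_2>0$ for a left eigenvector $\nu_2$ of $R$ whose eigenvalue $\lambda_2$ has real part $\rho^*$. Then the asymptotic covariance is infinite.
\item[(ii)] Let $g=(1-\gamma\rho^*)^{-1}$. Then the eigenvalues of $gA$ have real part at most $-1$. The asymptotic covariance exists and is the unique solution of \eqref{e:Lyap}, with $\Gamma=\Pi^{-1}\Sigma_\Delta$.
\end{itemize}
\end{theorem}

Part (i) is stated in \cite{DM} for $\gamma\rho^*>\frac12$. We have made explicit that $\nu_2$ is a left eigenvector, as in \cite[Prop.~1.2]{DM}, from which it is deduced there.

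Part (ii) contains a correction: the arXiv version of \cite{DM} has $\Sigma_\Delta$ in place of $\Pi^{-1}\Sigma_\Delta$. The factor is needed because entry $i$ has received about $n\varpi(i)$ samples by time $n$, rather than $n$. Since \eqref{e:Lyap} determines $\Gamma$ from $\Sigma_\theta$, the formula without this factor fails for \eqref{e:alg} unless $\Sigma_\Delta=0$. It holds as printed for synchronous updates (Section~\ref{s:sync}).

\begin{proof}[Proof of Thm.~\ref{t:main}]
The formula for $A$ follows from \eqref{e:local} and \eqref{e:barf}. Its spectrum is an instance of Brauer's rank-one shift \cite{Bra}, which can be seen as follows. Choose a basis of $\mathbb C^d$, beginning with the eigenvector $\one$, in which $R$ is upper triangular. Subtract multiples of $\one$ from the other basis vectors so that $\mu^\tp$ annihilates them. Then $R$ is still upper triangular, and $\one\mu^\tp$ becomes $\diag(1,0,\dots,0)$. Hence $A$ is upper triangular, with diagonal entries
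\[
-(1-\gamma+\delta),\quad -(1-\gamma\lambda_2),\quad\dots,\quad-(1-\gamma\lambda_d).
\]
When $\delta\ge\gamma(1-\rho^*)$, each has real part at most $-(1-\gamma\rho^*)$. By Thm.~\ref{t:conv} we may apply Prop.~\ref{t:SA}~(i), and this gives (ii).

For (i), multiplying $\nu_2^\dagger R=\lambda_2\nu_2^\dagger$ by $\one$ gives $\nu_2^\dagger\one=0$. So $\nu_2^\dagger A=(\gamma\lambda_2-1)\nu_2^\dagger$, and this eigenvalue has real part at least $-\frac12$. Also $\Gamma\ge\Sigma_\Delta$, so Prop.~\ref{t:SA}~(ii) applies.
\end{proof}

\section{Discussion}
\label{s:disc}

The same basis gives the uniform variance bound (cf.\ \cite[Prop.~5.1]{DM}), whether or not $R$ is diagonalizable.

\begin{proposition}
\label{t:unif}
In the setting of Thm.~\ref{t:main}~(ii), there is $\kappa$, depending only on $R$ and $\mu$, such that
\[
\trace\Sigma_\theta\le\frac{2\kappa^2\trace\Gamma}{(1-\gamma\rho^*)^2}.
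\]
For fixed $P,c,\varpi,\mu$, the right side is bounded over all $(\gamma,\delta)$ to which the theorem applies.
\end{proposition}

\begin{proof}
Multiply the $j$th basis vector by $\varepsilon^{j-1}$, with $\varepsilon$ so small that the off-diagonal part of $R$ has norm at most $(1-\rho^*)/4$. Let $T$ have these vectors as columns, and put $\kappa=|T||T^{-1}|$ and $M=T^{-1}gAT$. The diagonal entries of $M$ have real part at most $-1$. Its off-diagonal part has norm at most $g\gamma(1-\rho^*)/4\le\frac14$. Thus $M+M^\dagger\le-\frac32I$. Multiply \eqref{e:Lyap} on the left by $T^{-1}$ and on the right by $T^{-\dagger}$, and take traces:
\[
\tfrac12\trace(T^{-1}\Sigma_\theta T^{-\dagger})\le g^2\trace(T^{-1}\Gamma T^{-\dagger}).
\]
This implies the stated inequality.

Next, $AH^*=-c$ and $|M^{-1}|\le\frac43$ give $|H^*|\le\frac43g\kappa|c|$. We also have $\Sigma_\Delta(i,i)\le|H^*|^2$ and $g\le\max\{1,(1-\rho^*)^{-1}\}$. This bounds the right side for each $R$, and only finitely many matrices $R$ occur as $\gamma$ varies.
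\end{proof}

\subsection{Comparison with Watkins' Algorithm}

Watkins' algorithm is the case $\delta=0$, which Thm.~\ref{t:conv} includes. Let $\nu$ be the invariant pmf of $R$, so that $\nu^\tp A=-(1-\gamma)\nu^\tp$, and suppose that $\sigma^2=\nu^\tp\Gamma\nu>0$. By Prop.~\ref{t:SA}, the asymptotic covariance is infinite if $g(1-\gamma)\le\frac12$. For every larger gain it is finite, and \eqref{e:Lyap} gives
\[
\trace\Sigma_\theta\ge\nu^\tp\Sigma_\theta\nu=\frac{g^2\sigma^2}{2g(1-\gamma)-1}\ge\frac{\sigma^2}{(1-\gamma)^2}.
\]

\subsection{What if the Updates are Synchronous?}
\label{s:sync}

Suppose that at each step every pair receives an independent next state, and is updated with step-size $\alpha_n=g/n$. Let $\Phi_n$ be the i.i.d.\ vector of next states, and $f$ the vector of temporal differences. Then (A1) holds as before and (A2) is immediate. Since $\barf$ is unchanged, so is (A3). Therefore Thm.~\ref{t:main} and Prop.~\ref{t:unif} hold with $\Gamma=\Sigma_\Delta$.

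\section{Conclusions and Future Work}

The covariance theory of relative Q-learning rests on two separate facts. A global contraction, however weak, places the iterates near $H^*$ with overwhelming probability. Near $H^*$ the algorithm is affine, and the eigenvalues of $A$ determine the second moment. Two questions are not answered here:
\begin{itemize}
\item[(i)] Does the finite-$n$ bound conjectured in \cite{DM} hold uniformly in $\gamma$? Our control of the transient depends on $\gamma$.
\item[(ii)] What replaces \eqref{e:Lyap} when optimal actions are tied, so that \eqref{e:local} fails?
\end{itemize}

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Convergence Rate of Nonlinear Stochastic Approximation}
\label{s:proof}

We begin with a standard concentration bound.

\begin{lemma}
\label{t:conc}
Let $\{\Phi_n\}$ be a finite irreducible Markov chain with invariant pmf $\pi$, and let $\pi_n$ be the empirical pmf of $\Phi_1,\dots,\Phi_n$. For each $\eta>0$, $|\pi_n-\pi|\le\eta$ w.o.p.
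\end{lemma}

\begin{proof}
Let $\mathcal P$ be the transition matrix. By irreducibility, the range of $I-\mathcal P$ consists of all functions with $\pi$-mean zero. So for each state $\zeta$ we can write $\one_{\{\zeta\}}-\pi(\zeta)=q-\mathcal Pq$. Then $n[\pi_n(\zeta)-\pi(\zeta)]$ is within a constant of the martingale $M_n=\sum_{k=1}^n[q(\Phi_{k+1})-\mathcal Pq(\Phi_k)]$, whose increments are bounded by some $b$. The Azuma--Hoeffding inequality $\Prob\{|M_n|\ge s\}\le2e^{-s^2/(2nb^2)}$ completes the proof.
\end{proof}

The next lemma is the one used twice.

\begin{lemma}
\label{t:det}
Let $F$ be dissipative, with $a$ as in \eqref{e:diss}. There are $C,\eta_0,m_0>0$ such that the following holds whenever $\eta\le\eta_0$ and $m_0\le m\le n$. Suppose that $|\hat w_k|\le\eta$ for $m\le k\le n$, and
\[
v_k=v_{k-1}+\frac1k\bigl[F(v_{k-1})+w_k+r_k\bigr],\qquad |r_k|\le\eta(1+|v_{k-1}|),\qquad m<k\le n .
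\]
Then $|v_n|\le C(m/n)^a|v_m|+C\eta$.
\end{lemma}

\begin{proof}
All norms are equivalent, so we may use the one in \eqref{e:diss} throughout. Let $L$ be the Lipschitz constant of $F$, and take $\eta\le\min(a,1)$ and $m\ge\max(1/t_0,a)$. By \eqref{e:mean}, the sequence $u_k=v_k-\hat w_k$ satisfies
\[
u_k=u_{k-1}+\frac1k\bigl[F(u_{k-1}+\hat w_{k-1})+\hat w_{k-1}+r_k\bigr].
\]
Since $\|r_k\|\le a\|u_{k-1}\|+2\eta$, it follows from \eqref{e:diss} that $\|u_k\|\le(1-a/k)\|u_{k-1}\|+(L+3)\eta/k$. By induction,
\[
\|u_n\|\le\|u_m\|\prod_{k=m+1}^n\Bigl(1-\frac ak\Bigr)+\frac{(L+3)\eta}{a}.
\]
The product is at most $(2m/n)^a$, and $\|u_k-v_k\|\le\eta$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{t:SA}]
Translate so that $\theta^*=0$, and replace $(\alpha_n,f)$ by $(\alpha_n/g,gf)$ so that $g=1$. Throughout, $\eta>0$ is small and arbitrary, and the constants $C$ depend on neither $n$ nor $\eta$. By Lemma~\ref{t:conc} and (A2), the events
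\[
G_n=\{|\pi_n-\pi|\le\eta,\ |n\alpha_n-1|\le\eta\}
\]
hold w.o.p. Since $1+|\theta_n|\le(1+C\alpha_n)(1+|\theta_{n-1}|)$, (A2) also gives a constant $K$ such that
\begin{equation}
|\theta_n|\le Cn^K\qquad\text{on every sample path.}
\label{e:growth}
\end{equation}

\smallskip\noindent\textbf{Step 1: Subtracting a running mean.} Define $y_n=\theta_n-B_n(\theta_n)$, where
\[
B_n(\theta)=\frac1n\sum_{k=1}^n\bigl[f(\theta,\Phi_k)-\Delta_k-\barf(\theta)\bigr]
=\sum_\zeta[\pi_n(\zeta)-\pi(\zeta)]\,[f(\theta,\zeta)-f(0,\zeta)].
\]
The map $B_n$ vanishes at $0$. It is always $C$-Lipschitz, and is $C\eta$-Lipschitz on $G_n$. Hence
\begin{equation}
|y_n|\le C|\theta_n|\ \text{ always},\qquad |\theta_n-y_n|\le C\eta|y_n|\ \text{ on }G_n .
\label{e:close}
\end{equation}
Apply \eqref{e:mean} to the running mean $B_n(\theta)$ and set $\theta=\theta_{n-1}$. For $n\ge2$ this gives the identity
\begin{equation}
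\xi_n:=n(y_n-y_{n-1})=\barf(y_{n-1})+\Delta_n+r_n,
\label{e:y}
\end{equation}
where
\begin{equation}
\begin{aligned}
r_n={}&(n\alpha_n-1)f(\theta_{n-1},\Phi_n)-n\bigl[B_n(\theta_n)-B_n(\theta_{n-1})\bigr]\\
&+B_{n-1}(\theta_{n-1})+\barf(\theta_{n-1})-\barf(y_{n-1}).
\end{aligned}
\label{e:r}
\end{equation}
On $G_{n-1}\cap G_n$, the first line of \eqref{e:r} has norm at most $C\eta|f(\theta_{n-1},\Phi_n)|$, and the second at most $C\eta|y_{n-1}|$. So $|r_n|\le C\eta(1+|y_{n-1}|)$ on this event.

\smallskip\noindent\textbf{Step 2: Convergence.} Fix $\beta>0$ with $\beta(a+K)<a$, and let $m=\lceil n^\beta\rceil$. By a union bound, $G_m\cap\dots\cap G_n$ holds w.o.p. On this event $\hat\Delta_k=\sum_\zeta[\pi_k(\zeta)-\pi(\zeta)]f(0,\zeta)$ has norm at most $C\eta$ for $m\le k\le n$. Applying Lemma~\ref{t:det} to \eqref{e:y}, and using \eqref{e:growth} and \eqref{e:close}, we obtain
\[
|\theta_n|\le C(m/n)^am^K+C\eta .
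\]
The first term tends to zero by the choice of $\beta$. As $\eta$ is arbitrary,
\begin{equation}
|\theta_n|\le\eta\quad\text{w.o.p., for every }\eta>0.
\label{e:wop}
\end{equation}
The Borel--Cantelli lemma gives $\theta_n\to0$ a.s.

\smallskip\noindent\textbf{Step 3: The second moment.} Let $D_n=\partial B_n(0)$, and define $J_n$ and $s_n$ by
\begin{equation}
J_n=n\alpha_n(I-D_{n-1}),\qquad \xi_n=Ay_{n-1}+J_n\Delta_n+s_n .
\label{e:lin}
\end{equation}
By \eqref{e:wop}, the events $E_n=G_{n-1}\cap G_n\cap\{|\theta_{n-1}|,|\theta_n|\le\eta\}$ hold w.o.p. On $E_n$ the points $\theta_{n-1},\theta_n,y_{n-1}$ lie in the neighborhood of $0$ where $f$ is affine. There $\barf(y_{n-1})=Ay_{n-1}$, and the first line of \eqref{e:r} equals
\[
\bigl[n\alpha_n(I-D_n)-I\bigr]f(\theta_{n-1},\Phi_n).
\]
The matrix in brackets has norm at most $C\eta$. Moreover $|f(\theta_{n-1},\Phi_n)-\Delta_n|\le C|y_{n-1}|$ and $|D_n-D_{n-1}|\le C/n$. Together with Step~1, this shows that on $E_n$
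\begin{equation}
|s_n|\le C\eta|y_{n-1}|+C/n,\qquad |y_{n-1}|\le C\eta,\qquad |\xi_n-\Delta_n|\le C\eta .
\label{e:s}
\end{equation}
By \eqref{e:growth} and (A2), all of these random variables are bounded by a fixed polynomial in $n$. So $E_n^c$ contributes $O(n^{-p})$, for every $p$, to the expectations below.

Put $S_n=n\E[y_ny_n^\tp]$, $\Gamma_n=\E[\Delta_n\Delta_n^\tp]$, and $\clL S=S+AS+SA^\tp$. Since $J_n$ and $y_{n-1}$ are $\clF_{n-1}$-measurable, $\E[J_n\Delta_ny_{n-1}^\tp]=0$. Squaring $y_n=y_{n-1}+\xi_n/n$ therefore gives
\[
S_n=S_{n-1}+\frac{\clL S_{n-1}}{n-1}+\E[s_ny_{n-1}^\tp+y_{n-1}s_n^\tp]+\frac1n\E[\xi_n\xi_n^\tp].
\]
For large $n$, \eqref{e:s} yields $n|\E[s_ny_{n-1}^\tp]|\le C\eta(1+|S_{n-1}|)$ and $|\E[\xi_n\xi_n^\tp]-\Gamma_n|\le C\eta$. As $\eta$ is arbitrary,
\begin{equation}
S_n=S_{n-1}+\frac1n\bigl[\clL S_{n-1}+\Gamma_n+o(1+|S_{n-1}|)\bigr].
\label{e:S}
\end{equation}
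The sequence $\Gamma_n$ is bounded, and $\hat\Gamma_n\to\Gamma$ because $\E[\pi_n]\to\pi$.

\smallskip\noindent\textbf{Step 4: Proof of (i).} Here $e^{t\clL}S=e^te^{tA}Se^{tA^\tp}$ tends to zero exponentially. So $\clL$ is invertible, and $\clL\Sigma_\theta+\Gamma=0$ has a unique solution. The map $\clL$ is also dissipative. Indeed, with $|\cdot|_2$ the Frobenius norm, the norm defined by $\|S\|^2=\int_0^\infty|e^{t\clL}S|_2^2\,dt$ satisfies
\[
\|S+t\clL S\|^2=\|S\|^2-t|S|_2^2+t^2\|\clL S\|^2 .
\]
Apply Lemma~\ref{t:det} to \eqref{e:S}, with $v_n=S_n-\Sigma_\theta$, $w_n=\Gamma_n-\Gamma$, and $m$ large and fixed. It gives $\limsup_n|S_n-\Sigma_\theta|\le C\eta$, so $S_n\to\Sigma_\theta$. Finally, \eqref{e:growth} and \eqref{e:close} give $|n\E[\theta_n\theta_n^\tp]-S_n|\le C\eta|S_n|+o(1)$, which proves (i).

\smallskip\noindent\textbf{Step 5: Proof of (ii).} By \eqref{e:close} it suffices to show that $|S_n|\to\infty$. Suppose instead that $|S_n|\le M$ along a subsequence. Fix $\tau>1$ and put $m=\lceil n/\tau\rceil$. By \eqref{e:S} we have $1+|S_k|\ge(1-C/k)(1+|S_{k-1}|)$, so $\max_{m\le k\le n}|S_k|$ stays bounded along the subsequence.

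Normalize $|\nu|=1$, and note that $\nu^\dagger(\clL S_k)\nu=(1+2\Real\lambda)\,\nu^\dagger S_k\nu\ge0$. Summing \eqref{e:S} gives, along the subsequence,
\[
M\ge\nu^\dagger S_n\nu\ge\sum_{k=m+1}^n\frac{\nu^\dagger\Gamma_k\nu}{k}-o(1).
\]
By \eqref{e:mean} and $\hat\Gamma_k\to\Gamma$, the sum tends to $\nu^\dagger\Gamma\nu\,\log\tau$. This exceeds $M$ for large $\tau$, a contradiction.
\end{proof}

\section{The Central Limit Theorem}
\label{s:CLT}

The same estimates show that $\Sigma_\theta$ is also the covariance in the CLT.

\begin{proposition}
In case (i) of Prop.~\ref{t:SA}, $\sqrt n\,\tiltheta_n$ converges in distribution to $\mathcal N(0,\Sigma_\theta)$.
\end{proposition}

\begin{proof}
We use the following case of the martingale CLT \cite[Thm.~3.2]{HH}, applied to linear functionals. If a martingale difference array satisfies $|W_{n,k}|\le\varepsilon_n$ for constants $\varepsilon_n\to0$, and $V_n=\sum_kW_{n,k}W_{n,k}^\tp\to\Sigma_\theta$ in probability, then $\sum_kW_{n,k}$ converges in distribution to $\mathcal N(0,\Sigma_\theta)$.

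Keep the notation of Appendix~\ref{s:proof}, and choose $b\in(\frac12,1)$ with $A+bI$ Hurwitz. This matrix is dissipative, as in Step~4, and $I+A/j=(1-b/j)[I+(A+bI)/(j-b)]$. So $\Psi_{k,n}=\prod_{j=k+1}^n(I+A/j)$ satisfies $|\Psi_{k,n}|\le C(k/n)^b$. Solving \eqref{e:lin},
\[
\sqrt n\,y_n=\sqrt n\,\Psi_{1,n}y_1+\sum_{k=2}^n\frac{\sqrt n}{k}\Psi_{k,n}\bigl[\Delta_k+(J_k-I)\Delta_k+s_k\bigr].
\]
The initial term tends to zero. We have $\E|J_k-I|^2\to0$, and $k\E|s_k|^2\to0$ by \eqref{e:s} and the boundedness of $S_k$. Hence the last two terms in the brackets contribute $o(1)$ in $L^2$, by orthogonality of martingale differences and by the triangle inequality, respectively.

The remaining terms $W_{n,k}=\sqrt n\,\Psi_{k,n}\Delta_k/k$ are bounded by $Cn^{1/2-b}$, and
\[
V_n=\frac n{n-1}\Bigl(I+\frac An\Bigr)V_{n-1}\Bigl(I+\frac An\Bigr)^{\tp}+\frac1n\Delta_n\Delta_n^\tp .
\]
This has the form \eqref{e:S} with $\Delta_n\Delta_n^\tp$ in place of $\Gamma_n$. Its running means tend to $\Gamma$ a.s., so Step~4 gives $V_n\to\Sigma_\theta$ a.s. The CLT follows for $\sqrt n\,y_n$, and then for $\sqrt n\,\theta_n$ by \eqref{e:close}.
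\end{proof}

\end{document}
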